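\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\arr}[1]{\overset{#1}{\rightarrow}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\Nodel}{\mathcal{N}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\low}[1]{#1^{\downarrow}}
\newcommand{\apart}{\mathrel{\#}}
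\newcommand{\pv}{\mathrel{\triangleright}}
\newcommand{\Am}[1]{(\mathrm{A}_{#1})}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A Lyndon Theorem for the Boolean Lambda Calculus\\ over Full Type Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Benthem asked whether a typed lambda term which is semantically monotone in a variable can always be rewritten so that the variable occurs only positively. This paper proves that it can in the Boolean lambda calculus, that is, the simply typed lambda calculus with the truth-functional connectives and without quantifiers or identity. The models are the full type hierarchies over a set of entities and the two truth values. The variable may have any type ending in the type of truth values, and the types may carry monotonicity markings at all orders. The rewriting is effective and treats all such variables at once. The proof rests on an amalgamation theorem, which also gives uniform Lyndon interpolation, the decidability of validity and of monotonicity, and a complete calculus for the valid inequalities at Boolean types. We extend the Lyndon theorem to some common kinds of lexical hypotheses, and we show that it fails when the first-order universal quantifier is added to the language.
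\end{abstract}

\section{Introduction}

\paragraph{Polarity and monotonicity}
From \emph{every animal moves} one may infer \emph{every dog moves}. The reason can be recorded in a type:
\[
\mbox{\emph{every}} : (e\to t)\arr{-}(e\to t)\arr{+} t .
\]
Here $e$ is the type of entities, $t$ is the type of truth values, and the markings say that the determiner is antitone in its first argument and monotone in its second. Given such types, a walk down the parse tree classifies each occurrence in a term as positive, negative, or neither. This procedure is the core of natural logic~\cite{vB86,Sanchez,IM14}. It is sound: a term is monotone in any variable which occurs only positively.

The procedure can miss things. Let $F:(e\to t)\arr{+}t$ be a monotone quantifier, let $Q:(e\to t)\to t$ be an arbitrary one, and consider
\begin{equation}\label{eq-intro}
FX\ \vee\ Q\bigl(\lambda x.\,F(\lambda y.\,Xy\wedge Rxy)\bigr).
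\end{equation}
An instance is \emph{at least ten people smoke, or an even number of doctors treat at least ten people who smoke}. The second occurrence of $X$ lies under $Q$, so it is neither positive nor negative. Yet (\ref{eq-intro}) is monotone in $X$. Whenever $FX$ is false the argument of $Q$ is empty, and so (\ref{eq-intro}) is equivalent to $FX\vee Q(\lambda x.\bot)$. The question is whether monotonicity always has a syntactic explanation of this kind.

\paragraph{Lyndon's Theorem and van Benthem's question}
For first-order logic the answer is due to Lyndon~\cite{Lyndon}: a sentence is monotone in a predicate iff it is equivalent to one in which that predicate occurs only positively. Natural language semantics uses typed lambda terms instead of first-order sentences, and it interprets them in full type hierarchies. Van Benthem~\cite{vB91} raised the question for that setting, and he proved a Lyndon theorem for the fragment which corresponds to the Lambek calculus. He recalls the general question as open in~\cite{vB08}, and we know of no later solution.

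With quantifiers at all types the question is trivial, because a monotone $\phi(X)$ is equivalent to $\exists Y(Y\leq X\wedge\phi(Y))$. The case of interest is the \emph{Boolean lambda calculus}, whose terms are built by application and abstraction from variables of all types and the connectives. Free variables play the role of lexical items.

\paragraph{What this paper does}
We answer the question for the Boolean lambda calculus. Call a type \emph{Boolean} if it ends in $t$. Theorems~\ref{theorem-main} and~\ref{theorem-decidable} say the following.
\begin{quote}
From every term $M$ one can compute a term $M^*$ with the same value in all full structures over $e$ and $t$, such that for every variable $x$ of Boolean type, $M$ is monotone in $x$ iff $x$ occurs only positively in $M^*$, and $M$ is antitone in $x$ iff $x$ occurs only negatively in $M^*$.
\end{quote}
We prove this for a type system with marked arrows $\arr{+}$ and $\arr{-}$ at all orders, so bound variables may also range over monotone or antitone functionals. The calculus with ordinary simple types is a special case (Remark~\ref{remark-unmarked}).

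The main obstacle is an argument position with no marking, such as that of $Q$ in (\ref{eq-intro}). An interpolation argument of the usual kind squeezes such an argument between a term positive in $X$ and a term negative in $X$. But the language cannot say that two functions are equal, and in any case we need an argument in which $X$ does not occur at all. We get one by amalgamating several partial descriptions of a model at once. Theorem~\ref{theorem-amalgamation} says that \emph{pairwise} compatible descriptions are \emph{jointly} satisfiable. Its instance for three descriptions at one depth supplies the missing argument at the next depth.

The same theorem yields uniform Lyndon interpolation (Corollary~\ref{corollary-interpolation}), decidability, and a complete calculus for the valid inequalities at Boolean types (Theorem~\ref{theorem-complete}). The absence of quantifiers matters: with the first-order quantifier $\forall$ in the language, the Lyndon theorem is false (Theorem~\ref{theorem-forall}).

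\paragraph{Related work}
Our starting point is the paper of Moss and Icard~\cite{MI}. They prove a completeness theorem for applicative terms without variables in full structures over weakly complete preorders. From it they derive a Lyndon-type result for terms provably equivalent to a single constant, and they propose extending their work to marked types. They also report Lyndon-type results for general (Henkin) models, such as that of~\cite{Tune}. Marked types and marked abstraction come from~\cite{IM14,IMT}. We allow abstraction, connectives, and marked types, but we fix the base preorders to be those of Montague grammar. So our results do not contain those of~\cite{MI}.

Without markings, equality in full structures was axiomatized by Friedman~\cite{Friedman} for the pure calculus, and by Dougherty and Subrahmanyam~\cite{DS} for the calculus with coproducts; see Ghani~\cite{Ghani} for decidability. What is new in our completeness and decidability results is therefore the treatment of markings. The Lyndon theorem appears to be new even without them. In propositional modal logic, uniform Lyndon interpolation for basic non-normal systems is proved in~\cite{AIJ}, and Dvorkin~\cite{Dvorkin} proves that monotone formulas have positive equivalents in many monotone systems.

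Our model construction adapts the possible-values method of Takahashi and Prawitz, in the form given by Brown and Smolka~\cite{BS}. The use of descriptions of bounded depth to obtain uniform interpolation is familiar from modal logic~\cite{Visser}.

\subsection{Background: marked function spaces}

\begin{definition}
The \emph{markings} are $+$, $-$, and $\circ$. In a poset, $a\leq_+b$ means $a\leq b$, $a\leq_-b$ means $b\leq a$, and $a\leq_\circ b$ means $a=b$. For posets $D$ and $E$, let $D\arr{m}E$ be the set of all functions $f$ from $D$ to $E$ such that $a\leq_m b$ implies $f(a)\leq f(b)$, ordered pointwise.
\end{definition}

Thus the three markings give the monotone functions, the antitone functions, and all functions. We usually omit $\circ$, and we call an arrow \emph{marked} only when it carries $+$ or $-$.

\begin{example}
Let $2=\set{0<1}$. For every $f:2\to 2$, the composite $f\circ f$ is monotone, since $f$ is either monotone or antitone. The expression $f(fy)$ does not show this. With the connectives we can write it as $f(f0)\vee(y\wedge f(f1))$, which does.
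\end{example}

\section{Syntax and Semantics}

\subsection{Terms, polarities, and full structures}

The base types are $e$ and $t$. The \emph{Boolean} types are $t$ and the function types whose codomain is Boolean. If $\sigma$ and $\tau$ are types, so is $\sigma\arr{\circ}\tau$. If both are Boolean, then $\sigma\arr{+}\tau$ and $\sigma\arr{-}\tau$ are types as well. (The other types will be ordered by equality, so markings on them would be of no interest.) There are countably infinitely many variables of each type, and a variable is \emph{Boolean} if its type is.

\begin{definition}
We define the terms $M$ together with two sets of variables, $\Pos(M)$ and $\Neg(M)$. Their union is the set $\FV(M)$ of free variables.
\begin{enumerate}
\item A variable $x$ is a term, with $\Pos(x)=\set{x}$ and $\Neg(x)=\emptyset$.
\item The constants $\top,\bot:t$, $\neg:t\arr{-}t$, and $\wedge,\vee:t\arr{+}t\arr{+}t$ are terms, with both sets empty.
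\item If $M:\sigma\arr{m}\tau$ and $N:\sigma$, then $MN:\tau$, with
\[
\begin{array}{c|ll}
m & \Pos(MN) & \Neg(MN)\\ \hline
+ & \Pos(M)\cup\Pos(N) & \Neg(M)\cup\Neg(N)\\
- & \Pos(M)\cup\Neg(N) & \Neg(M)\cup\Pos(N)\\
\circ & \Pos(M)\cup\FV(N) & \Neg(M)\cup\FV(N)
\end{array}
\]
\item Say that $x$ is \emph{positive in} $M$ if $x\notin\Neg(M)$, and \emph{negative in} $M$ if $x\notin\Pos(M)$. Let $x:\sigma$ and $M:\tau$, and suppose that $\sigma\arr{m}\tau$ is a type. Then $\lambda^m x.M$ is a term of that type, provided that $x$ is positive in $M$ when $m=+$, and negative in $M$ when $m=-$. Its two sets are those of $M$ with $x$ removed.
\end{enumerate}
\end{definition}

We identify terms which differ in the names of bound variables. At every Boolean type we have terms $\top$ and $\bot$ and operations $\wedge$ and $\vee$, defined pointwise. For example, $M\wedge N$ is $\lambda\vec z.(M\vec z\wedge N\vec z)$, with the markings that the type calls for.

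\paragraph{Semantics}
A \emph{full structure} consists of a nonempty set $D_e$ ordered by equality, the poset $D_t=2$, and the posets $D_{\sigma\arr{m}\tau}=D_\sigma\arr{m}D_\tau$. A \emph{model} is a full structure with an assignment $g$ of values to the variables. We write $g\leq_x h$ if $g(x)\leq h(x)$ and the two assignments agree on all other variables.

The value $\sem{M}_g$ is defined as usual. A simultaneous induction shows that it lies in the right poset, and that for $g\leq_x h$,
\begin{equation}\label{eq-sound}
\sem{M}_g\leq\sem{M}_h\ \mbox{ if $x$ is positive in $M$,}\qquad
\sem{M}_h\leq\sem{M}_g\ \mbox{ if $x$ is negative in $M$.}
\end{equation}
We call $M$ \emph{monotone in} $x$ if the first inequality holds in all full structures whenever $g\leq_x h$, and \emph{antitone in} $x$ if the second does. An inequality $M\leq N$ between terms of the same type is \emph{valid} if it holds in all models. Two terms are \emph{equivalent} if they have the same value in all models.

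\subsection{Normal terms and frames}

A term is \emph{normal} if it is in long $\beta\eta$-normal form. A \emph{formula} is a normal term of type $t$. Formulas are built with the connectives from \emph{atoms} $xN_1\cdots N_n$, where $x$ is a Boolean variable and the $N_j$ are normal. Normal terms of type $e$ have the same shape as atoms, with a non-Boolean head. A normal term of function type is $\lambda\vec z.N$, with $N$ normal and of base type.

\begin{lemma}\label{lemma-nf}
Every term $M$ has a unique normal form $\nf(M)$. It is equivalent to $M$, and $\Pos(\nf(M))\subseteq\Pos(M)$ and $\Neg(\nf(M))\subseteq\Neg(M)$.
\end{lemma}

\begin{proof}
Without the proviso on abstraction, our terms are those of a simply typed lambda calculus with three arrows. There, unique long normal forms exist and are reached by $\beta$-reductions and $\eta$-expansions. By induction on $M$, each member of $\Pos(M[N/x])$ lies in $\Pos(M)\setminus\set{x}$, or in $\Pos(N)$ with $x\in\Pos(M)$, or in $\Neg(N)$ with $x\in\Neg(M)$. The dual statement holds for $\Neg$. It follows that a $\beta$-reduction enlarges neither set, and an $\eta$-expansion plainly changes neither. Hence both steps preserve the proviso on all enclosing abstractions. They also preserve values.
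\end{proof}

When $A$ is normal and $\vec z$ is a full list of argument variables for it, $A\vec z$ will denote the normal form of the application. This is the body of $A$ with its bound variables replaced by $\vec z$.

The \emph{depth} $\|A\|$ of a normal term counts nested variables. We put $\|\top\|=\|\bot\|=0$ and $\|xN_1\cdots N_n\|=1+\max_j\|N_j\|$, where $\max\emptyset=0$. Connectives and abstractions take the maximum of the depths of their parts.

\begin{definition}
The \emph{slots} of an atom $xN_1\cdots N_n$ are the maximal occurrences of formulas in the terms $N_j$. The \emph{frame} $\kappa$ of the atom is what remains when the slots are left blank. The \emph{sign} $\epsilon_i$ of slot $i$ is the marking of the argument of $x$ in which it lies. Its \emph{offset} $r_i\geq1$ is the number of subterms of base type which properly contain it, counting the atom itself. If slot $i$ holds $\phi_i$ and the binders above it are $\lambda\vec z_i$, let $A_i=\lambda\vec z_i.\phi_i$, with the same markings. We write the atom as $\kappa(A_1,\ldots,A_p)$, or $\kappa(\vec A)$.
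\end{definition}

An argument of Boolean type contains exactly one slot, its body, and then $A_i$ is the argument itself. An argument of non-Boolean type may contain any number of slots, all of sign $\circ$. For example, if $c:(e\to t)\to e$, then $P(c(\lambda x.Xx))$ has one slot, of offset $2$.

The terms $A_i$ have Boolean types, and they may be replaced by any normal terms of those types. The only Boolean variable free in a frame is its head. In every model,
\begin{equation}\label{eq-frame}
\mbox{if $A_i\leq_{\epsilon_i}B_i$ for all $i$, then $\kappa(\vec A)\leq\kappa(\vec B)$.}
\end{equation}

\subsection{Cells}

\begin{definition}
A \emph{cell} is a triple $L=(V^+,V^-,k)$, where $V^+$ and $V^-$ are finite sets of variables and $k\geq0$ is its \emph{depth}. For a normal term $A$ of Boolean type, $A\in L$ means that $\Pos(A)\subseteq V^+$, $\Neg(A)\subseteq V^-$, and $\|A\|\leq k$. Inclusion and intersection of cells are componentwise, using $\leq$ and $\min$ on depths. We put
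\[
L^{\op}=(V^-,V^+,k),\qquad L-r=(V^+,V^-,k-r),\qquad \overline{L}=(V^+\cup V^-,V^+\cup V^-,k).
\]
The cell $L$ is \emph{symmetric} if $L=L^{\op}$.
\end{definition}

The formulas in $L$ include $\top$ and $\bot$ and are closed under $\wedge$ and $\vee$. Also, $\phi\in L$ iff $\neg\phi\in L^{\op}$. Directly from the definitions, an atom $\kappa(\vec A)$ lies in $L$ iff $\kappa(\vec\bot)\in L$ and, for each slot $i$,
\begin{equation}\label{eq-cell}
A_i\in L-r_i\ \mbox{ if $\epsilon_i\neq-$},\qquad\mbox{and}\qquad A_i\in(L-r_i)^{\op}\ \mbox{ if $\epsilon_i\neq+$}.
\end{equation}
Given a type $\sigma_1\arr{m_1}\cdots\arr{m_{n-1}}\sigma_n\arr{m_n}t$ and distinct fresh variables $z_j:\sigma_j$, let
\[
L[\vec z]=\bigl(V^+\cup\set{z_j:m_j\neq-},\ V^-\cup\set{z_j:m_j\neq+},\ k\bigr).
\]
Then $A\mapsto A\vec z$ is a bijection from the terms of this type in $L$ onto the formulas in $L[\vec z]$. The type will always be clear from the context.

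Call a formula \emph{reduced} if it is in disjunctive normal form, with a fixed bracketing and with no repeated conjuncts or disjuncts, and all slots of its atoms hold reduced formulas. By induction on the depth, each cell contains only finitely many reduced formulas, and they can be listed. Working from the inside out with the Boolean laws, we can turn any formula $\phi$ into an equivalent reduced formula $\red(\phi)$ which lies in every cell that contains $\phi$. We take $\red$ to fix reduced formulas and to preserve the frame of an atom.

For models $\Model$ and $\Nodel$, write $\Model\Rightarrow_K\Nodel$ if every formula in the cell $K$ which is true in $\Model$ is true in $\Nodel$.

\begin{lemma}\label{lemma-separate}
Let $\mathcal{C}$ and $\mathcal{D}$ be classes of models. Either $\Model\Rightarrow_K\Nodel$ for some $\Model\in\mathcal{C}$ and $\Nodel\in\mathcal{D}$, or some formula in $K$ is true throughout $\mathcal{C}$ and false throughout $\mathcal{D}$.
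\end{lemma}

\begin{proof}
For each $\Model\in\mathcal{C}$, form the conjunction of the reduced formulas in $K$ which are true in $\Model$. There are finitely many such conjunctions. If the first alternative fails, their disjunction is as required.
\end{proof}

\subsection{Hintikka sets, and a construction lemma}

Let $\sqsubseteq$ be a preorder on the Boolean variables which relates only variables of the same type.

\begin{definition}
Let $H$ be a set of formulas. We say that $H$ \emph{splits} slot $i$ of a pair of atoms $\kappa(\vec A),\kappa(\vec B)$ if there are variables $\vec z$ such that
\[
\epsilon_i\neq-\ \mbox{ and }\ A_i\vec z,\ \neg B_i\vec z\in H,\qquad\mbox{or}\qquad
\epsilon_i\neq+\ \mbox{ and }\ \neg A_i\vec z,\ B_i\vec z\in H.
\]
We call $H$ a \emph{Hintikka set} for $\sqsubseteq$ if the following hold.
\begin{enumerate}
\item[(H1)] $\bot,\neg\top\notin H$. If $\neg\neg\phi\in H$, then $\phi\in H$. If $H$ contains $\phi\wedge\psi$ (or $\phi\vee\psi$), it contains both (or one) of $\phi,\psi$. If $H$ contains $\neg(\phi\vee\psi)$ (or $\neg(\phi\wedge\psi)$), it contains both (or one) of $\neg\phi,\neg\psi$.
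\item[(H2)] Suppose that $x\vec N\in H$, $\neg y\vec N'\in H$, and $x\sqsubseteq y$. If $x\vec N$ and $x\vec N'$ have the same frame, then $H$ splits some slot of this pair.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lemma-construction}
Every Hintikka set for $\sqsubseteq$ is true in some model whose assignment $g$ has $g(x)\leq g(y)$ whenever $x\sqsubseteq y$.
\end{lemma}

\begin{proof}
Let $\apart$ (\emph{apartness}) be the least symmetric relation between normal terms of equal type such that:
\begin{itemize}
\item at type $t$, $\phi\apart\psi$ if $\phi,\neg\psi\in H$;
\item at type $e$, $x\vec N\apart y\vec N'$ if $x\neq y$, or if $x=y$ and $N_j\apart N'_j$ for some $j$;
\item at function types, $N\apart N'$ if $N\vec z\apart N'\vec z$ for some full list of variables $\vec z$.
\end{itemize}
Let $D_e$ consist of all sets of normal terms of type $e$ in which no members (equal or not) are apart, and take the full structure over $D_e$. Define a relation $M\pv d$ between terms and elements of the same type, by recursion on the type:
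\[
\begin{array}{lcl}
M\pv_t d & \mbox{iff} & \nf(M)\in H\mbox{ implies }d=1,\mbox{ and }\neg\nf(M)\in H\mbox{ implies }d=0;\\
M\pv_e d & \mbox{iff} & \nf(M)\in d;\\
M\pv f & \mbox{iff} & MN\pv f(d)\mbox{ whenever }N\pv d\qquad\mbox{(at function types).}
\end{array}
\]
Whether $M\pv d$ holds depends only on $\nf(M)$ and $d$.

For a non-Boolean variable $y$, put
\[
g(y)(\vec d)=\set{y\vec N:\mbox{each $N_j$ is normal and }N_j\pv d_j}.
\]
For a Boolean variable $y$ whose arguments have markings $m_j$, put $g(y)(\vec d)=1$ iff there are $x\sqsubseteq y$, an atom $x\vec N\in H$, and elements $\vec c$ such that
\begin{equation}\label{eq-g}
N_j\pv c_j\quad\mbox{and}\quad c_j\leq_{m_j}d_j\qquad\mbox{for all $j$.}
\end{equation}
This function respects its markings, and $g(x)\leq g(y)$ when $x\sqsubseteq y$.

\begin{claim}
For every type $\sigma$: (a) if $N,N':\sigma$ are normal, $N\pv d$, and $N'\pv d$, then $N$ and $N'$ are not apart; (b) for every variable $y:\sigma$, $g(y)\in D_\sigma$ and $y\pv g(y)$.
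\end{claim}

\begin{proof}
Part (a) holds at the base types by definition. We prove the rest by induction on $\sigma$. For (a) at a function type, (b) at the argument types gives $N\vec z\pv d(g\vec z)$ and $N'\vec z\pv d(g\vec z)$ for all $\vec z$. So $N\vec z$ and $N'\vec z$ are not apart.

For (b) with $y$ non-Boolean, (a) at the argument types shows that $g(y)(\vec d)\in D_e$, and then $y\pv g(y)$ is immediate.

Let $y$ be Boolean, and let $N'_j\pv d_j$ with each $N'_j$ normal. If $y\vec N'\in H$, then $g(y)(\vec d)=1$. Suppose for a contradiction that $\neg y\vec N'\in H$ and $g(y)(\vec d)=1$. Take $x\vec N$ and $\vec c$ as in (\ref{eq-g}). When $m_j=\circ$ we have $c_j=d_j$, so by (a) the terms $N_j$ and $N'_j$ are not apart. This has two consequences. First, $x\vec N$ and $x\vec N'$ have the same frame. Otherwise we could descend in some non-Boolean argument, using fresh variables for the bound ones, to a first pair of subterms of type $e$ with different heads, and the two arguments would be apart. Second, no slot of sign $\circ$ is split. Otherwise we could descend to that slot using the variables $\vec z$ of the split, with the same result.

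By (H2), then, a slot of sign $+$ or $-$ is split. It is the body of a Boolean argument, say the $j$th. If $m_j=+$, then $N_j\vec z,\neg N'_j\vec z\in H$. By (b) at smaller types, $c_j(g\vec z)=1$ and $d_j(g\vec z)=0$. This contradicts $c_j\leq d_j$. The case $m_j=-$ is symmetric.
\end{proof}

By (H1), each connective is related by $\pv$ to its standard value. The usual induction on $M$ now shows that $\rho(M)\pv\sem{M}_h$ for every substitution $\rho$ and assignment $h$ such that $\rho(x)\pv h(x)$ for all $x$. (The step for abstraction uses the fact that $\pv$ depends only on normal forms.) Take $\rho$ to be the identity and $h=g$. For $\phi\in H$ we get $\phi\pv\sem{\phi}_g$, and so $\sem{\phi}_g=1$.
\end{proof}

\section{Amalgamation and the Lyndon Theorem}

\subsection{States and views}

A \emph{valuation} on a symmetric cell $S$ is the set $s$ of all formulas in $S$ which are true under some assignment of truth values to the atoms in $S$. It is \emph{realized} if all of its members are true in some model. We write $s\models A\leq B$ if $A\leq B$ holds in every model of $s$. If $S$ has positive depth, $\low{s}$ is the restriction of $s$ to $S-1$.

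\begin{definition}
A valuation $s$ on $S$ is a \emph{state} if $S$ has depth $0$, or if $\low{s}$ is realized and $s$ is \emph{coherent}: for all atoms $\kappa(\vec A),\kappa(\vec B)\in S$,
\begin{equation}\label{eq-coherent}
\mbox{if $\kappa(\vec A)\in s$ and $\low{s}\models A_i\leq_{\epsilon_i}B_i$ for all $i$, then $\kappa(\vec B)\in s$.}
\end{equation}
\end{definition}

By (\ref{eq-frame}), every realized valuation is a state. We shall see that the converse holds too.

Suppose that $s$ and $u$ are valuations on cells which both include $K$. We write $s\Rightarrow_K u$ if every formula in $K$ which belongs to $s$ belongs to $u$. Taking negations shows that this is equivalent to $u\Rightarrow_{K^{\op}}s$.

Fix a Boolean variable $X$. We want to build two assignments $g_0\leq_X g_1$, and we describe them piece by piece.

\begin{definition}
A \emph{view} is a triple $v=(s_v,L_v,\ell_v)$, where $L_v$ is a cell, $s_v$ is a state on $\overline{L_v}$, and $\ell_v\in\set{0,1}$ is the \emph{side} of $v$. The \emph{depth} of $v$ is that of $L_v$. The \emph{content} of $v$ is the set of formulas of $s_v$ which lie in $L_v$. For a model $\Model$, we write $(\Model,L,\ell)$ for the view whose state consists of the formulas in $\overline L$ true in $\Model$.

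For views $v$ and $w$, let $K_{vw}$ be the cell $L_v\cap L_w^{\op}$, with $X$ deleted from its second component if $\ell_v<\ell_w$, and from its first component if $\ell_v>\ell_w$. The two views are \emph{compatible} if $s_v\Rightarrow_{K_{vw}}s_w$.
\end{definition}

Compatibility is reflexive. It is symmetric because $K_{wv}=K_{vw}^{\op}$.

\begin{theorem}[Amalgamation]\label{theorem-amalgamation}
For every finite set of pairwise compatible views, there is a full structure with assignments $g_0\leq_X g_1$ such that the content of each view $v$ is true under $g_{\ell_v}$.
\end{theorem}

Let $\Am{k}$ be this statement, for all $X$, restricted to views of depth at most $k$. We prove it by induction on $k$ in the next three subsections.

\subsection{Two consequences of amalgamation}

In this subsection all views are on side $0$, so $X$ plays no role. The terms $A$ and $B$ are normal and have the same Boolean type.

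\begin{lemma}\label{lemma-transfer}
Assume $\Am{k}$. Let $s$ and $u$ be realized valuations on cells of depth at most $k$ which both include $K$, and suppose that $s\Rightarrow_K u$. Let $A\in K^{\op}$ and $B\in K$. If $s\models A\leq B$, then $u\models A\leq B$.
\end{lemma}

\begin{proof}
If not, then for fresh $\vec z$ there is a model $\Nodel$ of $u$ in which $A\vec z$ and $\neg B\vec z$ are true. Both formulas lie in the cell $L$ obtained from $K^{\op}$ by adding $\vec z$ to both sets of variables. Let $S$ be the cell of $s$, and put $v=(s,S,0)$ and $w=(\Nodel,L,0)$. Then $K_{vw}=K$, so the views are compatible. By $\Am{k}$, some model of $s$ makes $A\vec z$ true and $B\vec z$ false. This is a contradiction.
\end{proof}

The next lemma is interpolation relative to a valuation. The valuation may involve all the variables of $A$ and $B$, with both polarities, and still it contributes nothing to the cell of the interpolant.

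\begin{lemma}\label{lemma-relative}
Assume $\Am{k}$. Let $s$ be a realized valuation on a cell $S$ of depth at most $k$, and let $L_1,L_2\subseteq S$. If $A\in L_1$, $B\in L_2$, and $s\models A\leq B$, then $s\models A\leq C\leq B$ for some $C\in L_1\cap L_2$.
\end{lemma}

\begin{proof}
Take fresh $\vec z$, and let $K=(L_1\cap L_2)[\vec z]$. Apply Lemma~\ref{lemma-separate} to the models of $s\cup\set{A\vec z}$ and the models of $s\cup\set{\neg B\vec z}$. A separating formula in $K$ has the form $C\vec z$, with $C$ as required.

Otherwise there are models $\Nodel_1\Rightarrow_K\Nodel_2$ in the respective classes. Consider the three views
\[
(s,S,0),\qquad(\Nodel_1,L_1[\vec z],0),\qquad(\Nodel_2,L_2[\vec z]^{\op},0).
\]
The last two are compatible because $L_1[\vec z]\cap L_2[\vec z]=K$. Each is compatible with the first, because $\Nodel_1$ and $\Nodel_2$ agree with $s$ on all formulas in $S$. By $\Am{k}$, the set $s\cup\set{A\vec z,\neg B\vec z}$ has a model, and this is a contradiction.
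\end{proof}

\subsection{The Witness Lemma}

To turn a family of views into a Hintikka set, we must add formulas which split slots. These formulas go into new views, and the old views are left as they are.

A view $v'$ is a \emph{child} of $v$ \emph{via} $\vec z$ if it has the same side as $v$, and every formula in its content in which no variable of $\vec z$ is free belongs to the content of $v$.

\begin{lemma}\label{lemma-child}
Let $v'$ be a child of $v$ via $\vec z$. If $v$ is compatible with $w$ and no variable of $\vec z$ appears in $L_w$, then $v'$ is compatible with $w$.
\end{lemma}

\begin{proof}
Let $\phi\in s_{v'}$ lie in $K_{v'w}$. Since $\phi\in L_w^{\op}$, no variable of $\vec z$ is free in it. So $\phi$ is in the content of $v$. As $v$ and $v'$ have the same side, $\phi\in K_{vw}$. Hence $\phi\in s_w$.
\end{proof}

\begin{lemma}[Witness Lemma]\label{lemma-witness}
Assume $\Am{k}$. Let $v$ and $w$ be compatible views of depth at most $k+1$. Suppose that $\kappa(\vec A)$ is in the content of $v$ and $\neg\kappa(\vec B)$ is in the content of $w$. If the head of $\kappa$ is $X$, suppose also that $\ell_v\leq\ell_w$. Then there are variables $\vec z$, which may be chosen outside any given finite set, and compatible children $v'$ of $v$ and $w'$ of $w$ via $\vec z$, both of depth at most $k$, whose contents together split a slot of $\kappa(\vec A),\kappa(\vec B)$. The cells of the children involve only $\vec z$ and the variables of $L_v$ and $L_w$.
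\end{lemma}

\begin{proof}
Suppose that there are no such children. Put $K=K_{vw}$, $s=\low{s_v}$, and $u=\low{s_w}$. The valuations $s$ and $u$ are realized and have depth at most $k$.

Fix a slot $i$, and take fresh argument variables $\vec z$ for $A_i$. Write $K'=K-r_i$, $L'_v=L_v-r_i$, and $L'_w=L_w-r_i$. These cells are defined, since both views have depth at least $\|\kappa(\vec\bot)\|\geq r_i$. Since $r_i\geq1$, compatibility gives $s\Rightarrow_{K'}u$.

\begin{claim}\label{claim-I}
If $\epsilon_i\neq-$, there is $I\in K'$ such that $s\models A_i\leq I$ and $u\models I\leq B_i$.
\end{claim}

\begin{proof}
By (\ref{eq-cell}), $A_i\in L'_v$ and $B_i\in(L'_w)^{\op}$. Apply Lemma~\ref{lemma-separate}, with the cell $K'[\vec z]$, to the models of $s\cup\set{A_i\vec z}$ and the models of $u\cup\set{\neg B_i\vec z}$. A separating formula has the form $I\vec z$, with $I$ as required. Otherwise we have models $\Nodel_1\Rightarrow_{K'[\vec z]}\Nodel_2$ in the respective classes. Put
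\[
v'=\bigl(\Nodel_1,\ L'_v[\vec z],\ \ell_v\bigr),\qquad
w'=\bigl(\Nodel_2,\ ((L'_w)^{\op}[\vec z])^{\op},\ \ell_w\bigr).
\]
These are children of $v$ and $w$, because $\Nodel_1$ is a model of $s$ and $\Nodel_2$ is a model of $u$. They are compatible, because $K_{v'w'}=K'[\vec z]$. Their contents contain $A_i\vec z$ and $\neg B_i\vec z$, respectively. This contradicts our supposition.
\end{proof}

\begin{claim}\label{claim-J}
If $\epsilon_i\neq+$, there is $J\in(K')^{\op}$ such that $u\models B_i\leq J$ and $s\models J\leq A_i$.
\end{claim}

\begin{proof}
Now (\ref{eq-cell}) gives $B_i\in L'_w$ and $A_i\in(L'_v)^{\op}$. Repeat the last proof, exchanging $v$ with $w$ and $A_i$ with $B_i$.
\end{proof}

\begin{claim}\label{claim-C}
If $\epsilon_i=\circ$, there is $C\in K'\cap(K')^{\op}$ such that $s\models A_i=C$ and $u\models C=B_i$.
\end{claim}

\begin{proof}
Both of the previous claims apply, and so
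\begin{equation}\label{eq-squeeze}
s\models J\leq A_i\leq I\qquad\mbox{and}\qquad u\models I\leq B_i\leq J.
\end{equation}
Lemma~\ref{lemma-relative}, applied to $u\models I\leq J$, gives $C\in K'\cap(K')^{\op}$ with $u\models I\leq C\leq J$. In each of the inequalities $I\leq C$ and $C\leq J$, the left term lies in $K'$ and the right term lies in $(K')^{\op}$. Since $u\Rightarrow_{(K')^{\op}}s$, Lemma~\ref{lemma-transfer} gives $s\models I\leq C\leq J$. With (\ref{eq-squeeze}), we get $s\models A_i=C$.

In the other direction, $s\models J\leq I$, where $J\in(K')^{\op}$ and $I\in K'$. Since $s\Rightarrow_{K'}u$, Lemma~\ref{lemma-transfer} gives $u\models J\leq I$. So $I$ and $J$ are equal in every model of $u$. As $B_i$ and $C$ both lie between them, $u\models C=B_i$.
\end{proof}

Let $C_i$ be $I$, $J$, or $C$, according as $\epsilon_i$ is $+$, $-$, or $\circ$. Doing this for every slot, we have
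\[
s\models A_i\leq_{\epsilon_i}C_i\qquad\mbox{and}\qquad u\models C_i\leq_{\epsilon_i}B_i\qquad\mbox{for all $i$.}
\]
The atom $\kappa(\vec\bot)$ lies in $L_v\cap L_w^{\op}$. The variable $X$ can occur in it only as the head, and in that case $\ell_v\leq\ell_w$. So $\kappa(\vec\bot)\in K$, and then $\kappa(\vec C)\in K$ by (\ref{eq-cell}). Now $\kappa(\vec C)\in s_v$ by the coherence of $s_v$. Hence $\kappa(\vec C)\in s_w$ by compatibility, and $\kappa(\vec B)\in s_w$ by the coherence of $s_w$. But $\neg\kappa(\vec B)\in s_w$. This contradiction proves the lemma. (If $\kappa$ has no slots, this paragraph shows that the hypotheses cannot hold.)
\end{proof}

\subsection{Proof of the Amalgamation Theorem}

The content of a view of depth $0$ consists of true formulas without variables, so $\Am{0}$ holds. Assume $\Am{k}$, and take a finite set of pairwise compatible views of depth at most $k+1$. Set aside two new variables $X_0$ and $X_1$ of the same type as $X$.

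We enlarge the family in stages, keeping it finite at each stage. A \emph{task} is a tuple $(v,w,\kappa(\vec A),\kappa(\vec B))$ which meets the hypotheses of Lemma~\ref{lemma-witness}, with $v$ and $w$ in the current family. We allow $v=w$. To perform the task, add the two children which the lemma provides, choosing $\vec z$ to avoid $X$, $X_0$, $X_1$, and all variables of the current cells. The children are compatible with each other, and by Lemma~\ref{lemma-child} they are compatible with all earlier views. Each stage creates countably many tasks, so we can arrange to perform every task at some stage.

For each view $v$ in the resulting family, replace $X$ by $X_{\ell_v}$ in the content of $v$. Let $H$ be the union of these sets. Let $\sqsubseteq$ be the identity relation together with $X_0\sqsubseteq X_1$.

The content of any view satisfies (H1), and hence so does $H$. For (H2), let $x\vec N$ and $\neg y\vec N'$ be as in that condition, and let them come from views $v$ and $w$. The renaming affects a frame only at its head. So before the renaming, these formulas were $\kappa(\vec A)$ and $\neg\kappa(\vec B)$ for a single frame $\kappa$. If its head is $X$, then $x\sqsubseteq y$ says that $\ell_v\leq\ell_w$. We therefore have a task. The children added for it have the same sides as their parents, so they are renamed in the same way. Thus $H$ splits a slot.

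Lemma~\ref{lemma-construction} gives a model of $H$ whose assignment has $g(X_0)\leq g(X_1)$. Let $g_\ell$ be $g$ with the value of $X$ changed to $g(X_\ell)$. This proves $\Am{k+1}$, and with it Theorem~\ref{theorem-amalgamation}.\qed

\begin{corollary}\label{corollary-realized}
Every state is realized.
\end{corollary}

\begin{proof}
If $s$ is a state on $S$, apply the theorem to the single view $(s,S,0)$.
\end{proof}

\subsection{The Lyndon theorem}

\begin{proposition}\label{prop-separation}
Let $\phi\in L_0$ and $\psi\in L_1$ be formulas, and let $X$ be a Boolean variable. Suppose that $\sem{\phi}_g\leq\sem{\psi}_h$ in every full structure whenever $g\leq_X h$. Then there is a formula $\chi\in L_0\cap L_1$, with $X$ positive in $\chi$, such that $\phi\leq\chi$ and $\chi\leq\psi$ are valid.
\end{proposition}

\begin{proof}
Let $K$ be $L_0\cap L_1$ with $X$ deleted from its second component. Suppose that $\Model\Rightarrow_K\Nodel$, with $\phi$ true in $\Model$ and $\psi$ false in $\Nodel$. Then the views $(\Model,L_0,0)$ and $(\Nodel,L_1^{\op},1)$ are compatible. Theorem~\ref{theorem-amalgamation} gives $g_0\leq_X g_1$ with $\phi$ true under $g_0$ and $\psi$ false under $g_1$, contrary to the hypothesis. So Lemma~\ref{lemma-separate} provides $\chi\in K$.
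\end{proof}

\begin{theorem}[Lyndon theorem]\label{theorem-main}
For every term $M$ there is an equivalent normal term $M^*$, with no new free variables, such that for every Boolean variable $x$:
\begin{enumerate}
\item $M$ is monotone in $x$ iff $x$ is positive in $M^*$;
\item $M$ is antitone in $x$ iff $x$ is negative in $M^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{eq-sound}), the implications from right to left hold for any term equivalent to $M$.

Suppose first that $M$ has Boolean type, and write $\nf(M)=\lambda\vec z.\phi$. Let $L=(\Pos(\phi),\Neg(\phi),\|\phi\|)$, and let $x$ be a Boolean variable free in $\nf(M)$. If $M$ is monotone in $x$, then so is $\phi$. Proposition~\ref{prop-separation}, with $\psi=\phi$, gives a formula in $L$ which is equivalent to $\phi$ and in which $x$ is positive. If $M$ is antitone in $x$, we do the same for $\neg\phi$ and negate the result. This gives an equivalent formula in $L$ in which $x$ is negative.

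Neither step enlarges $\Pos$ or $\Neg$. We may therefore perform all the applicable steps in succession, and none undoes an earlier one. Let $\phi^*$ be the result. For the same reason, $\lambda\vec z.\phi^*$ meets the proviso on abstraction with the original markings. We take this term for $M^*$.

If the type of $M$ is not Boolean, its values are ordered by equality. Suppose that $M$ is monotone or antitone in a Boolean variable $x$. Since $\bot$ is the least element of its type, $M$ is equivalent to $M[\bot/x]$. Make this substitution for all such $x$, and normalize.
\end{proof}

\begin{remark}\label{remark-unmarked}
A term of the Boolean lambda calculus with ordinary simple types becomes one of our terms once its connectives are $\eta$-expanded with unmarked abstractions. In a normal term, the types of all abstractions are parts of the type of the term or of the types of its free variables. So if these types have no marked arrows, then $M^*$ is again a term of the ordinary calculus. At the other extreme, the subtyping of~\cite{IM14} needs no separate treatment, since its coercions between our types are $\eta$-expansions such as $M\mapsto\lambda^\circ x.Mx$.
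\end{remark}

One way to read the theorem is that the marked type system misses no definable monotone function.

\begin{corollary}
Let $\sigma$ and $\tau$ be Boolean types. If $M:\sigma\to\tau$ denotes a monotone function in every model, then some term of type $\sigma\arr{+}\tau$ denotes the same function in every model. The same holds for antitone functions and $\sigma\arr{-}\tau$.
\end{corollary}

\begin{proof}
For fresh $x$, take $\lambda^+x.(Mx)^*$ or $\lambda^-x.(Mx)^*$.
\end{proof}

\begin{corollary}[Uniform Lyndon interpolation]\label{corollary-interpolation}
Let $\phi$ be a formula, and let $V^+\subseteq\Pos(\phi)$ and $V^-\subseteq\Neg(\phi)$. There is a formula $\chi\in(V^+,V^-,\|\phi\|)$ such that $\phi\leq\chi$ is valid, and $\chi\leq\psi$ is valid for every formula $\psi$ with $\phi\leq\psi$ valid, $\Pos(\psi)\cap\Pos(\phi)\subseteq V^+$, and $\Neg(\psi)\cap\Neg(\phi)\subseteq V^-$.
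\end{corollary}

\begin{proof}
Let $\chi$ be the conjunction of the reduced consequences of $\phi$ in $(V^+,V^-,\|\phi\|)$. Given $\psi$, apply Proposition~\ref{prop-separation} with $X$ fresh and with the least cells of $\phi$ and $\psi$. The resulting interpolant is equivalent to a conjunct of $\chi$.
\end{proof}

\section{Variations and Extensions}

\subsection{Decidability}

\begin{theorem}\label{theorem-decidable}
It is decidable whether an inequality is valid, and whether a term is monotone or antitone in a Boolean variable. The term $M^*$ of Theorem~\ref{theorem-main} can be computed from $M$.
\end{theorem}

\begin{proof}
We decide the satisfiability of a formula $\phi$ by recursion on its depth $k$. The case $k=0$ is trivial. For $k>0$, take a symmetric cell $S$ of depth $k$ which contains $\phi$. There are finitely many assignments of truth values to the reduced atoms in $S$. Each determines a valuation $s$, in which an atom $\alpha$ receives the value of $\red(\alpha)$. Every realized valuation arises in this way.

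Let $\theta_s$ be the conjunction of the reduced atoms and negated reduced atoms of depth less than $k$ which belong to $s$. The models of $\theta_s$ are exactly those of $\low{s}$. Moreover, $s$ is coherent iff (\ref{eq-coherent}) holds for reduced atoms. So whether $s$ is a state is determined by the satisfiability of finitely many formulas of the forms
\begin{equation}\label{eq-tests}
\theta_s,\qquad\theta_s\wedge A_i\vec z\wedge\neg B_i\vec z,\qquad\theta_s\wedge\neg A_i\vec z\wedge B_i\vec z,
\end{equation}
with $\vec z$ fresh. All of these have depth less than $k$. By Corollary~\ref{corollary-realized}, $\phi$ is satisfiable iff it belongs to one of the states found in this way.

At a Boolean type, $M\leq N$ is valid iff $\nf(M\vec z\wedge\neg N\vec z)$ is unsatisfiable for fresh $\vec z$. At any other type $\sigma$, it is valid iff $PM\leq PN$ is valid for a fresh $P:\sigma\to t$. A term $M$ is monotone in $x$ iff $M\leq M[(x\vee y)/x]$ is valid for fresh $y$, and dually for antitonicity. Once these facts about $M$ are known, we find $M^*$ by searching for an equivalent term with the right polarities.
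\end{proof}

\subsection{A complete calculus}

Figure~\ref{fig-rules} shows a proof system for inequalities. Its first six rules are the five basic rules of~\cite{MI} and the rule used there for posets, restated for marked types. Beyond the lambda rules and the tautologies, the only addition is (\textsc{boole}), a form of Boole's expansion law.

\begin{figure}[t]
\[
\begin{array}{c}
\dfrac{}{M\leq M}\ \textsc{refl}\qquad
\dfrac{M\leq M'\quad M'\leq M''}{M\leq M''}\ \textsc{trans}\qquad
\dfrac{M\leq M'}{MN\leq M'N}\ \textsc{point}\\[3.5ex]
\dfrac{M:\sigma\arr{+}\tau\quad N\leq N'}{MN\leq MN'}\ \textsc{mono}\qquad
\dfrac{M:\sigma\arr{-}\tau\quad N'\leq N}{MN\leq MN'}\ \textsc{anti}\qquad
\dfrac{N\equiv N'}{MN\leq MN'}\ \textsc{pos}\\[3.5ex]
\dfrac{M\leq N}{\lambda^m x.M\leq\lambda^m x.N}\ \textsc{abs}\qquad
\dfrac{\nf(M)=\nf(N)}{M\leq N}\ \textsc{conv}\\[3.5ex]
\dfrac{\neg M\vee N\mbox{ is an instance of a tautology}}{M\leq N}\ \textsc{taut}\qquad
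\dfrac{F:t\to t}{M\wedge FM\equiv M\wedge F\top}\ \textsc{boole}
\end{array}
\]
\caption{The calculus. $M\equiv N$ abbreviates the two inequalities $M\leq N$ and $N\leq M$. All expressions are required to be terms.\label{fig-rules}}
\end{figure}

\begin{theorem}[Completeness]\label{theorem-complete}
An inequality between terms of Boolean type is valid iff it is derivable by the rules of Figure~\ref{fig-rules}.
\end{theorem}

\begin{proof}
Each rule preserves validity. For the converse, note two facts. First, the terms of type $t$ form a Boolean algebra modulo derivable equivalence. Second, the first seven rules give a derivable form of (\ref{eq-frame}): if $A_i\vec z\leq_{\epsilon_i}B_i\vec z$ is derivable for each $i$, with $\vec z$ fresh and with $\leq_\circ$ read as $\equiv$, then so is $\kappa(\vec A)\leq\kappa(\vec B)$. In particular, $\phi\equiv\red(\phi)$ is always derivable.

By (\textsc{abs}) and (\textsc{conv}), it is enough to show that $\phi\leq\bot$ is derivable for every unsatisfiable formula $\phi$. We use induction on $k=\|\phi\|$. The case $k=0$ is (\textsc{taut}). Let $k>0$, and suppose that $\phi\leq\bot$ is not derivable. Take an ultrafilter containing $\phi$, and restrict it to a symmetric cell of depth $k$ which contains $\phi$. This gives a valuation $s$ of the kind considered in the proof of Theorem~\ref{theorem-decidable}. Put $\theta=\theta_s$. We show that $s$ is a state. Corollary~\ref{corollary-realized} then shows that $\phi$ is satisfiable.

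Since $\theta$ is in the ultrafilter, the induction hypothesis shows that it is satisfiable. So $\low{s}$ is realized. For coherence, suppose that $\low{s}\models A_i\leq_{\epsilon_i}B_i$ for all $i$. By the induction hypothesis for the formulas in (\ref{eq-tests}), we can derive $\theta\wedge A_i\vec z\leq_{\epsilon_i}\theta\wedge B_i\vec z$. Let $p:t$ be fresh, and obtain $\alpha(p)$ from $\kappa(\vec A)$ and $\beta(p)$ from $\kappa(\vec B)$ by conjoining $p$ to the formula in every slot. Then $\alpha(\theta)\leq\beta(\theta)$ is derivable. Using (\textsc{boole}) for $\lambda p.\alpha(p)$ and $\lambda p.\beta(p)$, we derive
\[
\theta\wedge\kappa(\vec A)\ \equiv\ \theta\wedge\alpha(\top)\ \equiv\ \theta\wedge\alpha(\theta)\ \leq\ \theta\wedge\beta(\theta)\ \equiv\ \theta\wedge\beta(\top)\ \leq\ \kappa(\vec B).
\]
Hence $\kappa(\vec A)\in s$ implies $\kappa(\vec B)\in s$.
\end{proof}

Like Friedman's theorem, this result concerns derivations without hypotheses. So it does not conflict with the example in~\cite[Section 2.4]{MI} of incompleteness from hypotheses with variables.

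\subsection{Lexical hypotheses}

In applications one assumes some inequalities about the lexical items. Many of these can be removed by a substitution. The following notion is borrowed from unification theory~\cite{Ghilardi}.

\begin{definition}
A finite set $\Gamma$ of inequalities is \emph{projective} if there is a substitution $\rho$, which moves only free variables of $\Gamma$ and introduces no others, such that every inequality in $\rho(\Gamma)$ is valid, and $\rho(y)=y$ holds in every model of $\Gamma$ for all variables $y$.
\end{definition}

\begin{corollary}\label{corollary-lexical}
Let $\Gamma$ be projective. For every term $M$ there is a term $M'$, equal to $M$ in all models of $\Gamma$, with the following property. For every Boolean variable $x$ not free in $\Gamma$, $M$ is monotone (antitone) in $x$ over the models of $\Gamma$ iff $x$ is positive (negative) in $M'$. Moreover, it is decidable whether an inequality holds in all models of $\Gamma$.
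\end{corollary}

\begin{proof}
For any assignment $g$, the assignment $g^\rho(y)=\sem{\rho(y)}_g$ satisfies $\Gamma$, and $\sem{M}_{g^\rho}=\sem{\rho(M)}_g$. If $g$ satisfies $\Gamma$, then $g^\rho=g$. If $x$ is not free in $\Gamma$, then $g\leq_x h$ implies $g^\rho\leq_x h^\rho$. So $M$ is monotone or antitone in $x$ over the models of $\Gamma$ iff $\rho(M)$ is so over all models, and we take $M'=\rho(M)^*$. Likewise, $M\leq N$ holds in all models of $\Gamma$ iff $\rho(M)\leq\rho(N)$ is valid.
\end{proof}

\begin{example}
The following sets are projective, and so is any finite union of such sets with disjoint variables.
\begin{enumerate}
\item The inequalities of a finite preorder on variables of one Boolean type, such as $\mbox{\emph{dog}}\leq\mbox{\emph{animal}}$. Take $\rho(y)=\bigwedge_{y\leq y'}y'$.
\item The statement $f\leq\lambda^m y.y$ that a modifier $f:\sigma\arr{m}\sigma$ is restrictive, for $\sigma$ Boolean and $m\neq-$. Take $\rho(f)=\lambda^m y.(fy\wedge y)$.
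\item The two inequalities which say that a determiner $d:(e\to t)\to(e\to t)\arr{m}t$ is conservative, that is, equal to $\rho(d)=\lambda y.\lambda^m y'.\,d\,y\,(y\wedge y')$.
\item A finite polarized preorder in the sense of~\cite{MI}, on functions between Boolean types $\sigma$ and $\tau$, with at most one tag per symbol. We represent the symbols by variables of the types $\sigma\arr{m}\tau$, and $\Gamma$ contains $\lambda y.fy\leq\lambda y.dy$ whenever $f\leq d$. For $f$ with marking $m\neq\circ$, let $E_f$ be the set of $d\geq f$ with marking $m$. Let $G_f$ be the set of marked $d$ such that $f\leq b\leq b'\leq d$ for some $b,b'$ with opposite markings. Put
\[
\rho(f)=\lambda^m y.\ \bigwedge_{d\in E_f}dy\ \wedge\bigwedge_{d\in G_f}(d\top\wedge d\bot).
\]
For unmarked $f$, put
\[
\rho(f)=\lambda y.\ \Bigl(\bigwedge_{d\geq f\text{ unmarked}}dy\ \wedge\bigwedge_{d\geq f\text{ marked}}\rho(d)y\Bigr)\ \vee\bigvee_{d\leq f\text{ marked}}\rho(d)y .
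\]
The inequalities in $\rho(\Gamma)$ are valid by comparison of conjuncts and disjuncts, using $d\top\wedge d\bot\leq dy$ for marked $d$. In a model of $\Gamma$ we have $\rho(f)=f$, because $b\leq b'$ with opposite markings implies $by\leq b'y'$ for all $y$ and $y'$.
\end{enumerate}
\end{example}

\subsection{Failure with a first-order quantifier}

Now add a constant $\forall:(e\to t)\arr{+}t$ with its standard meaning, and define $\exists$ from it. Identity on $e$ may be added as well. The resulting language includes first-order logic and the Boolean lambda calculus, and each of these has a Lyndon theorem.

\begin{theorem}\label{theorem-forall}
Let $X:e\to t$, $f:e\to e$, and $Q:(e\to t)\to t$ be variables. The term
\[
M\ =\ \forall x\,\bigl(Xx\vee X(fx)\bigr)\ \wedge\ \bigl(\exists x\,(Xx\wedge X(fx))\ \vee\ QX\bigr)
\]
is monotone in $X$, but it is not equivalent to any term of the extended language in which $X$ is positive.
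\end{theorem}

The example hides an arbitrary function on an antichain, as the slice functions of circuit complexity do~\cite{Berkowitz}.

\begin{proof}
Suppose that $M$ is true when $X$ denotes a set $T$, and let $T\subsetneq T'$. The first conjunct remains true for $T'$. Pick $a\in T'\setminus T$. The first conjunct for $T$ gives $f(a)\in T$, so $a$ witnesses the existential formula for $T'$. Thus $M$ is monotone in $X$.

Suppose that $N$ is equivalent to $M$ and that $X$ is positive in $N$. Fix a variable $c:e$. Replace each free variable other than $X$, $f$, $Q$, and $c$ by $\lambda\vec z.\bot$ or $\lambda\vec z.c$, and normalize. As in Lemma~\ref{lemma-nf}, this preserves both properties of $N$. All bound variables of $N$ now have type $e$. Since $X$ is positive in $N$, it is not free in $A$ for any subformula $QA$.

Let $D_e$ have $2n$ elements, let $f$ be an involution without fixed points, fix any value for $c$, and let $Q$ be constantly $0$. As $QA$ ranges over the subformulas of $N$ and the bound variables range over $D_e$, the number of values taken by the terms $A$ is bounded by a polynomial in $n$. These values do not depend on $X$. There are $2^n$ sets which contain exactly one element of each orbit of $f$. So for large $n$, one such set $T$ is not among the values.

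Let $X$ denote $T$, and change $Q$ so that it is true of $T$ alone. By induction, every subterm of $N$ of base type keeps its value, under all assignments to the bound variables. But $M$ changes from false to true. So $N$ is not equivalent to $M$.
\end{proof}

The theorem also shows that Corollary~\ref{corollary-lexical} does not extend to all finite sets $\Gamma$. For a variable $q:(e\to t)\arr{+}t$, the two inequalities $\top\leq q\top$ and $\lambda Y.\lambda x.qY\leq\lambda Y.\lambda x.Yx$ force $q$ to be $\forall$.

\section{Conclusion}

The main result of this paper is Theorem~\ref{theorem-main}. In the Boolean lambda calculus, interpreted in full structures over entities and truth values, polarity marking detects every case of monotonicity in a Boolean variable once the term has been suitably rewritten. The rewriting is effective, and by Theorem~\ref{theorem-complete} it can be justified, at Boolean types, in a small extension of the monotonicity calculus.

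We leave three questions open. First, our procedure for finding $M^*$ is an exhaustive search, and we do not know how much longer than $M$ the shortest possible $M^*$ can be. Second, the structures built in Lemma~\ref{lemma-construction} are infinite, and we have not determined whether the theorem for marked types holds when only finite structures are admitted. Third, Corollary~\ref{corollary-lexical} and Theorem~\ref{theorem-forall} show that some assumptions about the lexicon preserve the Lyndon property while others destroy it. It would be useful to know exactly which meaning postulates preserve it.

\end{document}
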